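# A short proof of the minimax properties of Dirichlet kernel density estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertin, Genest, Klutchnikoff and Ouimet [3] studied the Dirichlet kernel density estimator over $\beta$-Hölder classes under $L^p$ loss. They showed that it attains the minimax rate on $[1,3)\times(0,2]$ and on part of $[3,4)\times(0,2]$, and that no bandwidth attains this rate if $p\ge4$ or $\beta>2$. A short, self-contained proof of all these statements is given here. The stochastic error is controlled from both sides by one kernel estimate, valid up to the boundary of the simplex, and by moments of order at most four. The lower bound on the bias comes from Bessel's inequality. The same argument settles the case left open in [3]: in dimension $d$, for $3<p<4$ and $\beta\le2$, the minimax rate is attainable if and only if $\beta\ge d(p-3)/(p-2)$.

## 1. Introduction

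A composition with $d+1$ parts can be identified with a point of the simplex
$$
\mathcal S_d=\{s\in[0,1]^d:|s|_1\le1\},\qquad |s|_1=|s_1|+\dots+|s_d|,
$$
the last part being $s_{d+1}=1-|s|_1$. Let $X_1,\dots,X_n$ be independent compositions with a common density $f$. Aitchison and Lauder [1] proposed to estimate $f$ by
$$
f_{n,b}(s)=\frac1n\sum_{i=1}^n\kappa_{b,s}(X_i),\qquad
\kappa_{b,s}(x)=\frac{\Gamma(1/b+d+1)}{\prod_{j=1}^{d+1}\Gamma(s_j/b+1)}\prod_{j=1}^{d+1}x_j^{s_j/b}.\tag{1}
$$
Here $b>0$ is a bandwidth, and $\kappa_{b,s}$ is the Dirichlet density on $\mathcal S_d$ with parameters $s_j/b+1$. The case $d=1$ is the Beta kernel estimator of Chen [5]. For general $d$, consistency and asymptotic normality are due to Ouimet and Tolosana-Delgado [8].

Fix $\beta,L\in(0,\infty)$, and let $m$ be the largest integer strictly smaller than $\beta$. The Hölder class $\Sigma=\Sigma(d,\beta,L)$ consists of the densities on $\mathcal S_d$ whose partial derivatives $D^\gamma f$ of order $m$ satisfy
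$$
|D^\gamma f(s)-D^\gamma f(t)|\le L\,|s-t|_1^{\beta-m}
$$
at all interior points $s,t$. For $p\in[1,\infty)$, the maximal risk of an estimator $f_n$ and the minimax risk are
$$
R_n(f_n)=\sup_{f\in\Sigma}\{\mathsf E\|f_n-f\|_p^p\}^{1/p},\qquad r_n=\inf_{f_n}R_n(f_n).
$$
As $n\to\infty$, the latter has the classical order
$$
r_n\asymp\varphi_n=n^{-\beta/(d+2\beta)}.\tag{2}
$$
This benchmark is taken as known in [3], with reference to [2]. Because [2] deals with the cube, the standard verification on the simplex is recalled in Appendix C. Its only role is to allow $r_n$ to be replaced by $\varphi_n$.

Whether (1) attains the rate (2) was investigated by Bertin and Klutchnikoff [4] for $d=1$, and by Bertin et al. [3] for every $d$. Ouimet [7] recently obtained parallel results for gamma kernels. Both [3] and [7] leave part of the range $3<p<4$ undecided.

The purpose of this paper is to give a simpler proof of Propositions 1–3 of [3]. These are stated, in a stronger form which leaves no case undecided, in Sections 2 and 3. The two proofs are compared in Section 4, and the arguments are given in Appendices A and B.

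In what follows, $u\ll v$ means that $u\le Cv$ for a constant $C$ which may depend on fixed parameters such as $d,p,\beta,L$, but not on $n,b,s$ or $f$. The notation $u\asymp v$ stands for $u\ll v\ll u$. Points $s$ are interior to $\mathcal S_d$, and integrals are over $\mathcal S_d$ unless otherwise indicated. Because $\mathcal S_d$ has volume $1/d!\le1$, the norms $\|\cdot\|_p$ and the risks are nondecreasing in $p$.

## 2. Minimax result

The first result describes the pairs $(p,\beta)$ for which the usual choice of bandwidth is optimal.

**Proposition 1.** *Let $\beta\in(0,2]$. Suppose that $p\in[1,3]$, or that $p\in(3,4)$ and*
$$
\beta\ge d\,\frac{p-3}{p-2}.\tag{3}
$$
*If $b_n=cn^{-2/(d+2\beta)}$ with $c\in(0,\infty)$, then*
$$
\limsup_{n\to\infty}R_n(f_{n,b_n})/r_n<\infty.
$$

See Appendix A for the proof.

**Remark 1.** For $p\in[3,4)$, Proposition 1 of [3] requires $\beta>2d(p-3)/(p-2)$, so it is contained in the above statement. The factor $2$ is not inherent to the method of [3]. It arises because $d+\beta$ replaces $d+2\beta$ in the display following their (A.7). The condition $\beta>(p-3)/(p-2)$ appears in [7] for gamma kernels. What is new about (3) is therefore the case of equality and, above all, its necessity.

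## 3. Non-minimaxity results

For all other pairs $(p,\beta)$, the minimax rate is out of reach whatever the bandwidth.

**Proposition 2.** *If $\beta\in(2,\infty)$ and $p\in[1,\infty)$, then every sequence $(b_n)$ in $(0,1)$ satisfies*
$$
\lim_{n\to\infty}R_n(f_{n,b_n})/r_n=\infty.\tag{4}
$$

**Proposition 3.** *Let $\beta\in(0,2]$. Then (4) holds for every sequence $(b_n)$ in $(0,1)$ in each of the following cases:*

*(i) $p\in[4,\infty)$;*

*(ii) $p\in(3,4)$ and $\beta<d(p-3)/(p-2)$.*

Both results are proved in Appendix B. Proposition 2 and case (i) of Proposition 3 are the non-minimaxity results of [3]. Case (ii) appears to be new.

**Remark 2.** For $d=1$, minimaxity was asserted in [4] on all of $[1,4)\times(0,2]$, and a gap in the proof was pointed out in [3]. Case (ii) shows that the assertion itself fails, for instance when $p=7/2$ and $\beta<1/3$.

## 4. Conclusion

Propositions 1–3 determine all the pairs $(p,\beta)$ for which the Dirichlet kernel estimator can be minimax. The simplification with respect to [3] occurs in three places.

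1. **The kernel.** In [3], local bounds imported from [8], which blow up at the boundary, are interpolated with a uniform bound obtained from log-convexity and a trigamma inequality. Two further computations supply lower bounds. Here Stirling's formula is applied once, in a form valid down to zero, and gives a two-sided estimate on the whole simplex.

2. **The lower bound on the bias.** In [3], a density with a grid of spikes is constructed, and the mass of the kernel around each spike is estimated. Here no such analysis is needed. By Bessel's inequality, the bound already used for the variance forces the estimator to damp some sinusoid of frequency $O(b^{-1/2})$.

3. **The stochastic error.** The proofs in [3] call on the Bretagnolle–Huber inequality, the Berry–Esseen theorem, and an asymmetric kernel analog of a characterization of $L^1$ consistency. All three are replaced by Hölder's inequality.

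Several ingredients are borrowed. The bias–variance scheme, the upper bound on the bias, and the uniform and linear test densities come from [3, 4]. The fact that a power of a Dirichlet kernel is proportional to another one is used in [5, 8] for squares and in [6] for general powers. Bounding a first absolute moment through the second and fourth moments is Littlewood's classical device. The use of Bessel's inequality is a version of the familiar trade-off between the bias and the Hilbert–Schmidt norm of a linear smoother; see, e.g., [10].

## Appendix A. Proof of Proposition 1

Throughout Appendices A and B, one has $b\in(0,1]$. Set
$$
T_bf(s)=\int\kappa_{b,s}(x)f(x)\,dx=\mathsf Ef_{n,b}(s),\qquad Z(s)=f_{n,b}(s)-T_bf(s).
$$
The inequalities of Jensen and Minkowski give
$$
\|T_bf-f\|_p\le\{\mathsf E\|f_{n,b}-f\|_p^p\}^{1/p}\le\|T_bf-f\|_p+\{\mathsf E\|Z\|_p^p\}^{1/p}.\tag{A.1}
$$
The size of the kernel is described by the function
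$$
w_b(s)=b^{-d/2}\prod_{j=1}^{d+1}(s_j+b)^{-1/2}.
$$

**Lemma A1.** *For each fixed $q\in[1,\infty)$, one has*
$$
\int\kappa_{b,s}(x)^q\,dx\asymp w_b(s)^{q-1}\tag{A.2}
$$
*and*
$$
\int w_b(s)^q\,ds\asymp
\begin{cases}
b^{-dq/2}&\text{if }q<2,\\
b^{-d}\ln^d(1+1/b)&\text{if }q=2,\\
b^{-d(q-1)}&\text{if }q>2.
\end{cases}\tag{A.3}
$$

**Proof.** One has $\Gamma(t+1)\asymp(t+1)^{1/2}(t/e)^t$ on all of $[0,\infty)$. Indeed, the ratio of the two sides is continuous and positive, and it tends to $\sqrt{2\pi}$ by Stirling's formula. Hence
$$
\Gamma(1/b+d+1)\asymp b^{-d-1/2}(eb)^{-1/b},\qquad
\Gamma(s_j/b+1)\asymp b^{-1/2}(s_j+b)^{1/2}s_j^{s_j/b}(eb)^{-s_j/b}.
$$
As $s_1+\dots+s_{d+1}=1$, substitution in (1) yields $\kappa_{b,s}(s)\asymp w_b(s)$. Now $\kappa_{b,s}^q$ is a constant multiple of the density $\kappa_{b/q,s}$. Evaluating the constant at $x=s$, one finds
$$
\int\kappa_{b,s}(x)^q\,dx=\frac{\kappa_{b,s}(s)^q}{\kappa_{b/q,s}(s)}\asymp\frac{w_b(s)^q}{w_{b/q}(s)}\asymp w_b(s)^{q-1}.
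$$

By symmetry, the integral in (A.3) is $d+1$ times the integral over the region where $s_{d+1}$ is the largest part. On this region, $s_{d+1}+b\asymp1$. Moreover, the region contains $[0,1/(d+1)]^d$ and is contained in $[0,1]^d$. Given that $t\mapsto(t+b)^{-q/2}$ is decreasing, it follows that
$$
\int w_b(s)^q\,ds\asymp b^{-dq/2}\left\{\int_0^1(t+b)^{-q/2}\,dt\right\}^d.
$$
The inner integral is of order $1$, $\ln(1+1/b)$ or $b^{1-q/2}$ according as $q<2$, $q=2$ or $q>2$. $\square$

### A.1. Upper bound on the bias

Let $f\in\Sigma$, with $\beta>0$ arbitrary for the moment, and let $P_s$ be its Taylor polynomial of degree $m$ at $s$. At every interior point $x$, Taylor's formula gives
$$
|f(x)-P_s(x)|\le L\,|x-s|_1^\beta.\tag{A.4}
$$
Thus $\|P_s\|_1\le1+2^\beta L$. All norms on the polynomials of degree at most $m$ are equivalent, so the coefficients of $P_s$ are bounded uniformly in $s$ and $f$. In particular, $f(s)=P_s(s)\ll1$.

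Let $\xi$ have density $\kappa_{b,s}$. Then $\xi_j$ is Beta with parameters $s_j/b+1$ and $(1-s_j)/b+d$, so that
$$
\mathsf E\xi_j-s_j=\frac{b\{1-(d+1)s_j\}}{1+(d+1)b},\qquad\operatorname{var}(\xi_j)\le b/4.\tag{A.5}
$$
Hence $|\mathsf E\xi-s|_1\ll b$ and $\mathsf E|\xi-s|_1^2\ll b$. If $\beta\le2$, then $P_s$ is affine, and (A.4) and Jensen's inequality yield
$$
|T_bf(s)-f(s)|\le|P_s(\mathsf E\xi)-P_s(s)|+L\,(\mathsf E|\xi-s|_1^2)^{\beta/2}\ll b+b^{\beta/2}\ll b^{\beta/2}.\tag{A.6}
$$
As in [4], the linear term is averaged before absolute values are taken. The reverse order, used in (A.14) of [3], gives only $b^{1/2}$ when $\beta>1$.

### A.2. Upper bound on the stochastic error

Fix $s$, and write $Z=Z(s)$ and $v=w_b(s)/n$. The variable $Z$ is the average of $n$ independent copies of the centered variable $Y=\kappa_{b,s}(X_1)-T_bf(s)$. As $f\ll1$, (A.2) gives $\mathsf EY^2\ll w_b(s)$ and $\mathsf EY^4\ll w_b(s)^3$. Therefore,
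$$
\mathsf EZ^2=n^{-1}\mathsf EY^2\ll v,\qquad
\mathsf EZ^4\le3(\mathsf EZ^2)^2+n^{-3}\mathsf EY^4\ll v^2+v^3.\tag{A.7}
$$
For $p\in(3,4)$, Hölder's inequality then implies that
$$
\mathsf E|Z|^p\le(\mathsf EZ^2)^{2-p/2}(\mathsf EZ^4)^{p/2-1}\ll v^{p/2}+v^{p-1}.
$$
Given that $p/2<2<p-1$, integration by means of (A.3) leads to
$$
\mathsf E\|Z\|_p^p\ll(nb^{d/2})^{-p/2}+n^{1-p}b^{-d(p-2)}.\tag{A.8}
$$

### A.3. Final step

Let $a_n=n^{-2/(d+2\beta)}$ and $\delta=\{d(p-3)-\beta(p-2)\}/(d+2\beta)$. Then
$$
a_n^{\beta/2}=(na_n^{d/2})^{-1/2}=\varphi_n,\qquad n^{1-p}a_n^{-d(p-2)}=n^\delta\varphi_n^p.\tag{A.9}
$$
Take $b_n=ca_n$, which is at most $1$ for large $n$. If $p\in(3,4)$ satisfies (3), then $\delta\le0$, so (A.1), (A.6) and (A.8) give $R_n(f_{n,b_n})\ll\varphi_n$.

For any $\beta\in(0,2]$, condition (3) holds when $p>3$ is close enough to $3$. By monotonicity of the risk in $p$, the same bound thus holds for all $p\in[1,3]$. The proposition now follows from (2). $\square$

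## Appendix B. Proof of Propositions 2 and 3

The required lower bounds are collected in the next lemma. Parts (a) and (b) come from the bias, and the others from the stochastic error.

**Lemma B1.** *Write $R=R_n(f_{n,b})$. For all $b\in(0,1]$, one has*

*(a) $R\gg b$ if $\beta>2$;*

*(b) $R\gg b^{\beta/2}$.*

*Moreover, there exists $b_0=b_0(d)>0$ such that, for all $b\le b_0$,*

*(c) $R^2\gg\min\{1,(nb^{d/2})^{-1}\}$;*

*(d) $R^4\gg(nb^{d/2})^{-2}\ln^d(1+1/b)$ if $p\ge4$;*

*(e) $R^p\gg n^{1-p}b^{-d(p-2)}$ if $p>3$.*

Part (e) is needed only for the new case (ii) of Proposition 3.

### B.1. Proof of Proposition 2 assuming Lemma B1

If (4) fails, then by (2) one has $R\ll\varphi_n$ along a subsequence. Along it, part (a) gives $b_n\ll\varphi_n\to0$. Because $n^{-1}=\varphi_n^{2+d/\beta}$, part (c) yields
$$
R^2/\varphi_n^2\gg\min\{\varphi_n^{-2},\varphi_n^{d/\beta-d/2}\}.
$$
The right-hand side tends to infinity since $\beta>2$, which is a contradiction. $\square$

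### B.2. Proof of Proposition 3 assuming Lemma B1

Suppose again that $R\ll\varphi_n$ along a subsequence. Along it, part (b) gives $b_n\ll a_n\to0$. In case (i), part (d) and (A.9) imply that
$$
R^4/\varphi_n^4\gg\ln^d(1+1/b_n)\to\infty.
$$
In case (ii), one has $\delta>0$, and part (e) and (A.9) imply that $R^p/\varphi_n^p\gg n^\delta\to\infty$. Either conclusion is a contradiction. $\square$

### B.3. Proof of Lemma B1

By (A.1), one has $R\ge\|T_bf-f\|_1$ for every $f\in\Sigma$.

**Proof of part (a).** The density $f(s)=(d+1)!\,s_1$ belongs to $\Sigma$ when $\beta>2$. By (A.5),
$$
\|T_bf-f\|_1=\frac{(d+1)!\,b}{1+(d+1)b}\int|1-(d+1)s_1|\,ds\gg b.
$$

**Proof of part (b).** The functions $e_k(x)=\exp(2\pi\mathrm i\,k^\top x)$, $k\in\{1,\dots,N\}^d$, are orthonormal on $[0,1]^d$. Apply Bessel's inequality to $\kappa_{b,s}$, extended by zero to this cube, and integrate over $s$. Lemma A1 gives, whatever $N$,
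$$
\sum_k\|T_be_k\|_2^2\le\iint\kappa_{b,s}(x)^2\,dx\,ds\ll b^{-d/2}.
$$
The sum has $N^d$ terms. Take $N=\lceil Mb^{-1/2}\rceil$ with $M=M(d)$ large enough. Then some $k$ satisfies
$$
\|T_be_k\|_1\le\|T_be_k\|_2\le1/(2\,d!).
$$
As $\|e_k\|_1=1/d!$, it follows that $\|T_be_k-e_k\|_1\ge1/(2\,d!)$. Hence either the real or the imaginary part of $e_k$, say $g$, satisfies $\|T_bg-g\|_1\ge1/(4\,d!)$.

The derivatives of order $m$ of the sinusoid $g$ obey
$$
|D^\gamma g(s)-D^\gamma g(t)|\le(2\pi N)^m\min(2,\,2\pi N|s-t|_1)\le2(2\pi N)^\beta|s-t|_1^{\beta-m}.\tag{B.1}
$$
Therefore, the function
$$
f=d!+\varepsilon\left(g-d!\int g\right),\qquad\varepsilon=\tfrac12\min(1,L)\,(2\pi N)^{-\beta},
$$
is nonnegative, integrates to $1$, and belongs to $\Sigma$. Because $T_b$ preserves constants,
$$
\|T_bf-f\|_1=\varepsilon\|T_bg-g\|_1\gg N^{-\beta}\gg b^{\beta/2}.
$$

**Proof of parts (c)–(e).** Take the uniform density $f=d!$, which lies in $\Sigma$ and for which $f_{n,b}-f=Z$. In the notation of Section A.2,
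$$
\mathsf EY^2=d!\int\kappa_{b,s}^2-(d!)^2,\qquad
\mathsf EY^3=d!\int\kappa_{b,s}^3-3(d!)^2\int\kappa_{b,s}^2+2(d!)^3.
$$
One has $w_b(s)\gg b^{-d/2}$ uniformly in $s$. By (A.2), the first term of each expression thus dominates once $b\le b_0(d)$. For such $b$,
$$
\mathsf EZ^2\asymp v,\qquad\mathsf E|Z|^3\ge\mathsf EZ^3=n^{-2}\mathsf EY^3\gg v^2.
$$
Three applications of Hölder's inequality, together with (A.7), now give
$$
(\mathsf E|Z|)^2\ge\frac{(\mathsf EZ^2)^3}{\mathsf EZ^4}\gg\frac v{1+v},\qquad
\mathsf EZ^4\ge(\mathsf EZ^2)^2\gg v^2,\qquad
\mathsf E|Z|^p\ge\frac{(\mathsf E|Z|^3)^{p-2}}{(\mathsf EZ^2)^{p-3}}\gg v^{p-1},
$$
the last one for $p>3$.

Part (c) follows from the first bound, because $v\gg(nb^{d/2})^{-1}$ and $R\ge\mathsf E\|Z\|_1$. Parts (d) and (e) follow upon integrating the other two bounds with (A.3), given that $R^q\ge\mathsf E\|Z\|_q^q$ for $1\le q\le p$. $\square$

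## Appendix C. The benchmark rate on the simplex

For completeness, the textbook arguments behind (2) are adapted here to $\mathcal S_d$. Let $n$ be large and $h=n^{-1/(d+2\beta)}$, so that $h^\beta=(nh^d)^{-1/2}=\varphi_n$.

**Upper bound.** One may assume that $p\ge2$. Let $(Q_\ell)$ be an orthonormal basis, in $L^2(\mathcal S_d)$, of the polynomials of degree at most $m$. Set
$$
H_s(x)=h^{-d}\sum_\ell Q_\ell(s)Q_\ell(y)\quad\text{if }x=s+h(y-s)\text{ with }y\in\mathcal S_d,
$$
and $H_s(x)=0$ otherwise. This kernel is supported in $\mathcal S_d$, within distance $2h$ of $s$. It satisfies $\int H_sP_s=P_s(s)=f(s)$ and $\int|H_s|^q\ll h^{-d(q-1)}$ for each $q\ge1$. By (A.4), the estimator $n^{-1}\sum_iH_s(X_i)$ therefore has bias $O(h^\beta)$.

Rosenthal's inequality [9] states that the average of $n$ independent copies of a centered variable $Y$ has $p$th absolute moment at most $C_p\{(\mathsf EY^2/n)^{p/2}+n^{1-p}\mathsf E|Y|^p\}$. Since $f\ll1$, this is here $\ll\varphi_n^p+\varphi_n^{2p-2}\ll\varphi_n^p$. Thus $r_n\ll\varphi_n$.

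**Lower bound.** One may assume that $p=1$. Choose a smooth function $\psi\ne0$ with support in $(0,1)^d$ and integral zero, and $J\asymp h^{-d}$ disjoint cubes $t_j+(0,h)^d$ in $\mathcal S_d$. For $\omega\in\{0,1\}^J$, let
$$
f_\omega(s)=d!+\varepsilon h^\beta\sum_{j=1}^J\omega_j\,\psi\{(s-t_j)/h\}.
$$
The derivatives of $f_\omega-d!$ of order $\ell\le m+1$ are $O(\varepsilon h^{\beta-\ell})$. Arguing as in (B.1), one has $f_\omega\in\Sigma$ and $f_\omega\ge1/2$ for a small fixed $\varepsilon>0$.

Let $\rho$ denote the Hamming distance. Then $\|f_\omega-f_{\omega'}\|_1\asymp h^{\beta+d}\rho(\omega,\omega')$. When $\rho(\omega,\omega')=1$, the Kullback–Leibler divergence between the laws of the two samples is at most
$$
2n\|f_\omega-f_{\omega'}\|_2^2\ll nh^{2\beta+d}=1.
$$
By Assouad's lemma [11, Theorem 2.12], if these divergences are at most $\alpha$, then every estimator $\hat\omega$ satisfies $\max_\omega\mathsf E_\omega\rho(\hat\omega,\omega)\ge Je^{-\alpha}/4$. Given $f_n$, let $\hat\omega$ minimize $\|f_n-f_\omega\|_1$, so that $2\|f_n-f_\omega\|_1\ge\|f_{\hat\omega}-f_\omega\|_1$. It follows that $r_n\gg Jh^{\beta+d}\asymp\varphi_n$. $\square$
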